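# Localizing $N$ out of $m$ Change Points under Bandit Feedback: Decoys and a Cubic Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner queries a noisy step function with $m$ change points and must locate any $N$ of them, to precision $\eta$ and with confidence $1-\delta$. Graf and Thuot (2026) bound the budget by a detection term involving all $m$ change points, plus the cost of binary search for the $N$ largest jumps. They leave open how far this can be reduced when $N<m$. We show that removing the untargeted change points from the detection term has a price. For $m\ge 2N$, the cost of localization must be multiplied by a factor of order $m^{2/3}$, and this factor suffices. For monotone functions and small $\eta$, we determine the local minimax rate for every sequence of jumps $\Delta_i$, up to numerical constants. For $N=1$, each bit of precision costs $\sum_i\Delta_i/\sum_i\Delta_i^3$ samples, rather than $1/\max_i\Delta_i^2$.

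## 1 Introduction

An experimenter looking for abrupt transitions in a system often needs only a few of them. The large transitions are the natural targets, and one may hope that the small ones can be ignored. This paper measures what the small ones cost.

We work in the model of Graf and Thuot (2026). A step function on $[0,1]$ has $m$ change points, with jumps $\Delta_i$, local spacings $s_i$ and energies $\mathcal E_i^2=s_i\Delta_i^2$. Write $a_1\ge\dots\ge a_m$ for the sorted values of $|\Delta_i|$. Up to logarithmic factors free of $\delta$ and $\eta$, their algorithm `LCP` locates $N$ change points with expected budget

$$H_{\rm detect}^{(m)}+H_{\rm localize}^{(N)}\log\frac1{\delta\eta},\qquad H_{\rm detect}^{(m)}=\max_{i\le m}\mathcal E_i^{-2},\quad H_{\rm localize}^{(N)}=\sum_{i\le N}a_i^{-2}. \tag{1}$$

They prove a corresponding lower bound for $N=m$. For $N<m$, they observe that untargeted change points can make the first term arbitrarily large. They suggest that it should involve only the detectable ones.

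The following example shows the obstacle. Take $N=1$, one jump of size $1$, and $q^3$ jumps of size $1/q$. Pack the small jumps into $q^2$ narrow clusters of total height $1$, which we call *decoys*. Telling a decoy from the large jump requires a binary search of cost $\log(1/\eta)$. The learner can inspect about $q^2$ clusters, or it can settle for a small jump. Both options cost $q^2\log(1/\eta)\asymp m^{2/3}\log(1/\eta)$, although $H_{\rm localize}^{(1)}=1$.

**Open questions.** (i) If the detection term involves only the targets, what is the best possible localization term? (ii) Which function of the jumps governs the cost of precision when $N<m$?

**Contributions.**

1. We answer (ii) for monotone functions. The cost per bit of precision is
$$H_{\rm search}^{(N)}=\sum_{i=1}^m\frac{\alpha_i}{a_i^2},\qquad \alpha_i=\min(1,ta_i^3),\quad\text{with $t$ such that }\sum_{i=1}^m\alpha_i=N. \tag{2}$$
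In effect, the learner cannot choose the $N$ largest jumps. It can only sample jumps with probabilities proportional to their cubes. We have $H_{\rm search}^{(m)}=H_{\rm localize}^{(m)}$ and $H_{\rm search}^{(1)}=\sum_ia_i/\sum_ia_i^3$. Corollary 1 gives the joint dependence on $\delta$ and $\eta$.
2. We answer (i) for arbitrary step functions. The localization term $m^{2/3}H_{\rm localize}^{(N)}\log\frac1{\delta\eta}$ is achievable (Theorem 1). A factor $(m-N)^{2/3}$ is necessary (Corollary 2).
3. One algorithm attains both upper bounds, and its only inputs are $N,\delta,\eta$.

**Active change point detection.** The bandit formulation goes back to Hayashi et al. (2019). Lazzaro and Pike-Burke (2025) show that $H_{\rm localize}^{(N)}\log(1/\delta)$ is the rate as $\delta\to0$, including for $N<m$. Remark 1 of Graf and Thuot notes that small jumps can add up and imitate a large one, which is why `LCP` verifies its output. Our lower bound quantifies this effect.

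**Monotone step functions in bandits.** The same effect appears as "fake arms" in the pricing algorithm of Cesa-Bianchi et al. (2019). That paper and Bacchiocchi et al. (2025) search for jumps above a threshold in order to minimize regret.

**Noisy binary search.** Our subroutine builds on the backtracking walk of Feige et al. (1994); see also Karp and Kleinberg (2007). Meister and Nietert (2021) learn a distribution function on $n$ points to accuracy $\varepsilon$ from $O(\varepsilon^{-3}\log n)$ threshold queries by repeated noisy binary search. Our sweep step uses that idea. Our random truncation is the Russian roulette of Monte Carlo simulation (Kahn, 1955).

**Outline.** Section 2 fixes the setting. Sections 3 and 4 state the upper and lower bounds, and Section 5 discusses them. Complete proofs are in the appendices.

## 2 Problem formulation and notation

Let $f(x)=\mu_0+\sum_{i=1}^m\Delta_i\mathbb 1\{x\ge x_i^*\}$, with $0<x_1^*<\dots<x_m^*<1$ and $0<|\Delta_i|\le1$. The spacing $s_i$ is the distance from $x_i^*$ to the nearest other change point, with $s_1=1$ if $m=1$.

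A query at $x$ returns $f(x)$ plus independent centered 1-subGaussian noise. The lower bounds use standard Gaussian noise. The total number of queries is $\mathcal T$.

**Definition 1.** An algorithm is *$(\delta,\eta,N)$-correct* if, whenever $m\ge N$, with probability at least $1-\delta$ it stops and outputs $N$ points lying within $\eta$ of $N$ distinct change points, respectively.

Throughout, $\delta,\eta<1/4$, and $\lesssim,\gtrsim,\asymp$ hide numerical constants only. We set

$$\ell=\log\frac1\eta,\qquad\Lambda=\log\frac1{\delta\eta},\qquad D=\lceil\log_2(1/\eta)\rceil,\qquad\gamma=\Big(\frac{\log(2ND)}{D}\Big)^{1/3}.$$

For $I=[I^-,I^+]$, put $\Delta(I)=f(I^+)-f(I^-)$. We say that $I$ *contains* the change points in $(I^-,I^+]$. A *leaf* is a dyadic interval of length $2^{-D}$. Most statements assume that the precision is polynomially small:

$$\eta\le\big(a_m/(8m)\big)^{24}.\tag{A}$$

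For $N\le k\le m$, let $t_k$ be the smallest $t$ with $\sum_{i\le k}\min(1,ta_i^3)=N$. Thus $a_N^{-3}=t_N\ge\dots\ge t_m$. Define

$$A_k=\Lambda\sum_{i\le k}\min(a_i^{-2},t_ka_i),\qquad B_k=\ell\,t_k\sum_{i>k}a_i,\qquad\mathcal C(a)=\min_{N\le k\le m}(A_k+B_k).$$

Informally, the learner accepts any of the $k$ largest jumps. It pays $A_k$ for those it finds and wastes $B_k$ on the others.

The sum in $A_k$ weights the $a_i^{-2}$ by numbers in $[0,1]$ that add up to $N$. Together with $t_k\ge t_m$ and the choices $k=m$ and $k=N$, this gives

$$\ell H_{\rm search}^{(N)}\le\mathcal C(a)\le\Lambda H_{\rm search}^{(N)},\qquad 0\le\mathcal C(a)-\Lambda H_{\rm localize}^{(N)}\le\ell\,a_N^{-3}\sum_{i>N}a_i.\tag{3}$$

## 3 Algorithmic method and guarantees

Fix $\kappa=2^{10}$. Every empirical mean $\hat f(x)$ uses fresh samples.

### 3.1 Searching for a level crossing

**Procedure.** A *probe* looks for a leaf on which $f$ crosses a level $u$. A *steady* probe works at a fixed accuracy $2^{-j}$. A *roulette* probe starts at $j=0$. When its accuracy proves insufficient, it either gives up or quadruples its sampling rate.

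> **Algorithm 1 (`Probe`).** Input: a dyadic interval $I$ of length at least $2^{-D}$, a level $u$, an initial index $j$, and an integer $W\ge D$.
>
> Start with a stack holding $I$ and a counter $z=1$. Repeat the following step $13D$ times.
>
> 1. Let $J$ be the top of the stack. Sample its endpoints and its midpoint $\kappa4^j$ times each.
> 2. If one of the three means is at distance less than $2^{1-j}$ from $u$, *stall*: set $z\leftarrow z-1$.
> 3. Otherwise *move*: set $z\leftarrow z+1$ and update the stack.
>    - If $\hat f(J^-)<u<\hat f(J^+)$, push the left half of $J$ when the mean at the midpoint exceeds $u$, and the right half when it does not. If $J$ is a leaf, push a copy of $J$ instead.
>    - Otherwise pop $J$, unless it is the only entry.
> 4. (Roulette only.) If $z=0$, abort with probability $3/4$. On survival, set $j\leftarrow j+1$ and $z\leftarrow1$.
>
> *Final check.* If the top $J$ is a leaf, compute an estimate $\hat\Delta$ of $\Delta(J)$ from $\kappa W4^j$ samples per endpoint. Return $(J,\hat\Delta)$ if $\hat\Delta\ge2^{-j}$.

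A probe is *inaccurate* if it computes an estimate with $|\hat\Delta-\Delta(J)|>2^{-j-1}$. Any output of an accurate probe satisfies

$$\hat\Delta/2\le\Delta(J)\le3\hat\Delta/2.\tag{4}$$

We say that $J$ *brackets* $u$ if $f(J^-)<u<f(J^+)$.

**Lemma 1.** *The following hold for every $f$, monotone or not.*

1. *A probe started at index $j$ uses at most $41\kappa W4^j$ samples in expectation. It is inaccurate with probability at most $2e^{-\kappa W/16}$.*
2. *Suppose that $I$ brackets $u$ and $|f-u|\ge3\cdot2^{-j^*}$ on $I$, for an integer $0\le j^*\le D$. A steady probe at index $j^*$ returns a leaf bracketing $u$ with probability at least $1-e^{-\kappa D/20}$. A roulette probe does so with probability at least $4^{-j^*}/2$.*

**Intuition.** With $W=D$, a roulette probe costs $O(\ell)$ on average, whatever it meets. For monotone $f$, a uniform level falls within jump $i$ with probability $a_i/\sum_va_v$. The probe then survives with probability of order $a_i^2$. The product explains the cubes in (2).

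### 3.2 Main algorithm and guarantees

The next two procedures run in independent stages $n=1,2,\dots$. Put $W_n=D+n+\lceil\log_2(1/\delta)\rceil$.

> **Algorithm 2 (`MonotoneSearch`), stage $n$.** Keep a list $\mathcal L$ of the distinct leaves returned so far, each with its first estimate. All probes use $I=[0,1]$ and $W=D$. Run steps (i)–(iii) in rounds $h=0,1,\dots$, and abandon the stage once they have used $2^n$ samples.
>
> **(i) Levels.** Let $\mathcal X$ consist of the $N-1$ leaves of $\mathcal L$ with the largest estimates, or all of $\mathcal L$ if it is shorter. Sample $0$, $1$ and the endpoints of these leaves $\lceil\kappa\gamma D4^h\rceil$ times each. With $\rho=\gamma2^{-h}$, set
> $$U_h=[\hat f(0)-\rho,\hat f(1)+\rho]\setminus\bigcup_{J\in\mathcal X}\big(\hat f(J^-)+\rho,\ \hat f(J^+)-\rho\big).$$
>
> **(ii) Random probes.** Draw a Poisson process of unit intensity on $[0,8^h]\times U_h$. For its points $(\tau,u)$, in increasing order of $\tau$, run a roulette probe at level $u$.
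>
> **(iii) Sweep.** Shift the grid $2^{-h-1}\mathbb Z$ uniformly at random. At each of its points in $U_h$, run a steady probe with index $h+4$.
>
> **(iv) Verification.** After every probe, if $|\mathcal L|\ge N$, consider the $N$ leaves with the largest estimates $\hat\Delta$. Testing one takes $\lceil\kappa W_n\hat\Delta^{-2}\rceil$ samples per endpoint. As soon as the $N$ tests cost at most $2^n$ in total, run them and end the stage. If every new empirical jump exceeds its $\hat\Delta/4$, output the midpoints of these leaves.

The second procedure starts with a variant of the routine `DetectIntervals` of Graf and Thuot.

> **Algorithm 3 (`GeneralSearch`), stage $n$.**
>
> **(i) Detection.** For $0\le d\le\min(n,D)$, sample each multiple of $2^{-d}$ in $[0,1]$ exactly $n_d=\lceil2^{n-d}/n\rceil$ times. Put $\beta_d=\sqrt{\kappa n/n_d}$. Flag a dyadic interval $I$ of depth $d$ if $w_I:=|\hat f(I^+)-\hat f(I^-)|\ge8\beta_d$. Keep the flagged intervals that are minimal for inclusion.
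>
> **(ii) Random probes.** Repeatedly draw a kept, unsolved interval $I$ with probability proportional to $w_I$. Draw $u$ uniformly from the middle half of the segment between its two empirical means. Run a roulette probe on $I$ with $W=W_n$, applied to $(-f,-u)$ if the empirical jump is negative. If it returns a leaf, declare $I$ solved.
>
> When $N$ intervals are solved, output the midpoints of their leaves. Abandon the stage if, before that, step (ii) uses $2^n$ samples or runs out of intervals.

Our algorithm $\pi^\star$ gives one query in turn to Algorithm 2, Algorithm 3 and `LCP` with confidence parameter $\delta/3$. It returns the first answer obtained. We include `LCP` only to ensure termination on every input. We use only its $(\delta/3,\eta,N)$-correctness, which is part 1 of Theorem 1 of Graf and Thuot, with their tuning $\delta_{\rm explore}=1/4$.

**Theorem 1.**

1. *(Correctness) The algorithm $\pi^\star$ is $(\delta,\eta,N)$-correct.*
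2. *(Monotone functions) If $f$ is nondecreasing, $\min_is_i\ge\eta$ and (A) holds, then*
$$\mathbb E[\mathcal T]\lesssim\mathcal C(a)+\gamma Na_N^{-2}\ell .$$
3. *(Arbitrary functions) Let $\Gamma$ be any set of $N$ change points with spacings $s_i\ge\eta$ and magnitudes $b_1\ge\dots\ge b_N\ge100m\eta$. Put $H_\Gamma=\max_{i\in\Gamma}\mathcal E_i^{-2}$. Then*
$$\mathbb E[\mathcal T]\lesssim H_\Gamma\log^2(2H_\Gamma)+\Lambda\,m^{2/3}\sum_{v=1}^N\Big(\sum_{i=v}^Nb_i^3\Big)^{-2/3}.$$
*The last term is at most $\Lambda m^{2/3}\sum_vb_v^{-2}$.*

**Sketch of proof.** In part 2, a round with $8^h\asymp t$ finds jump $i$ with probability at least of order $\min(1,ta_i^3)$. It costs $t\ell$ per unit length of $U_h$, and step (i) removes the large jumps from that length. In part 3, a probe in an interval containing $k_I$ change points succeeds with probability at least of order $(w_I/k_I)^2$. Hölder's inequality and $\sum_Ik_I\le m$ then give the exponent $2/3$.

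## 4 Lower bounds

Fix $1\ge a_1\ge\dots\ge a_m>0$. Let $\mathcal M(a)$ be the class of nondecreasing step functions with $m$ change points, more than $2\eta$ apart, whose $i$-th largest jump lies in $[a_i/2,a_i]$ for every $i$. In this section, the algorithm may depend on $m$ and $a$.

**Theorem 2.** *Under (A), every $(\delta,\eta,N)$-correct algorithm has $\mathbb E_f[\mathcal T]\gtrsim\mathcal C(a)$ for some $f\in\mathcal M(a)$.*

The theorem follows by optimizing a family of constructions.

**Proposition 1.** *Assume (A) and let $0\le j<N\le k\le m$. Put $S=\sum_{i>k}a_i$, $V=\sum_{j<i\le k}a_i^3$ and $a_{m+1}^{-2}=\infty$. For every $(\delta,\eta,N)$-correct algorithm, there is $f\in\mathcal M(a)$ with*

$$\mathbb E_f[\mathcal T]\gtrsim\Lambda H_{\rm localize}^{(N)}+(N-j)\min\Big(\frac{\ell S}V,\ \frac\Lambda{a_{k+1}^2}\Big).$$

*The $k$ largest jumps of $f$ equal $a_1,\dots,a_k$ and have spacings at least $2/(3Q)$, where*

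$$Q\le\min\Big(m,\ k+1+\frac S{2V}\sum_{j<i\le k}a_i^2\Big).$$

**Sketch of proof.** We assemble the jumps of index above $k$ into decoys, and give jump $i\in(j,k]$ about $Sa_i^2/V$ of them. Inspecting one costs $\ell/a_i^2$, so each protected jump has the same price $\ell S/V$. A jump of index above $k$ has price at least $\Lambda/a_{k+1}^2$. The learner must pay for $N-j$ jumps of these two kinds.

Let $\mathcal T^*(a)$ be the infimum of $\sup_{f\in\mathcal M(a)}\mathbb E_f[\mathcal T]$ over all $(\delta,\eta,N)$-correct algorithms.

**Corollary 1 (cubic law).** *Suppose that (A) holds with $a_m/2$ in place of $a_m$. Then*

$$\mathcal C(a)\lesssim\mathcal T^*(a)\lesssim\mathcal C(a)+\gamma Na_N^{-2}\ell.$$

*Hence $\mathcal T^*(a)\asymp\mathcal C(a)$ if $N=1$, or if $a_1\le2a_N$, or if $\ell\ge N^3\log(2N)$. In each of these cases, $\eta\le\delta$ gives $\mathcal T^*(a)\asymp H_{\rm search}^{(N)}\log(1/\eta)$.*

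**Corollary 2 (the exponent $2/3$).** *Let $m>N$ and $\eta\le(8m^2)^{-24}$. For every $(\delta,\eta,N)$-correct algorithm, there is a nondecreasing $f$ with $m$ change points such that*

$$\mathbb E_f[\mathcal T]\gtrsim(m-N)^{2/3}H_{\rm localize}^{(N)}\log(1/\eta).$$

*All its jumps are at least $1/(2m)$, and the $N$ largest satisfy $\mathcal E_i^{-2}\le2mN$. For $N=1$, the largest jump equals $1$ and satisfies $\mathcal E^{-2}\le4(m-1)^{2/3}$.*

## 5 Discussion

**Comparison with Graf and Thuot (2026).** Consider any improvement of (1) of the form $F+\psi H_{\rm localize}^{(N)}\log(1/\eta)$, with $\psi=\psi(m,N)$. Allow $F$ to be any locally bounded function of $\delta$, $m$, all the jump sizes, and the energies of the $N$ largest jumps. Letting $\eta\to0$ in Corollary 2 forces $\psi\gtrsim(m-N)^{2/3}$. Theorem 1 attains $\psi\asymp m^{2/3}$, which is therefore optimal for $m\ge2N$.

For $N=1$, the example costs at least a constant times $\mathcal E^{-2}\log(1/\eta)$, so the detection cost of the target multiplies the cost of precision.

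This is consistent with (1). The hard functions depend on $\eta$, and their decoys have width at most $\eta^{1/3}$. Once a decoy contains two jumps, $H_{\rm detect}^{(m)}\ge\eta^{-1/3}$. On these functions, Theorem 1 replaces a bound polynomial in $1/\eta$ by a logarithmic one.

**Small error probabilities.** The results also show when the rate of Lazzaro and Pike-Burke holds uniformly. Take $N=1$ and $\Lambda\le(m-1)\ell$. Let $a_1=1$, and let the other jumps equal $(\Lambda/((m-1)\ell))^{1/3}$. Under (A), the bound of Proposition 1 with $(j,k)=(0,1)$ exceeds $\Lambda H_{\rm localize}^{(1)}$ by a factor of order $((m-1)\ell/\Lambda)^{2/3}$. Conversely, (3) gives $\mathcal C(a)\le2\Lambda H_{\rm localize}^{(1)}$ for every $a$ once $\Lambda\ge m\ell$. For monotone functions, the transition is thus at $\Lambda\asymp m\ell$.

**Limitations.** We have not optimized the constants or the exponent in (A), and all bounds concern the expected budget. For large $N$, very unequal targets and moderate $\eta$, the two sides of Corollary 1 may differ. For non-monotone functions, we determine the worst-case localization factor, but do not claim that the detection term is optimal.

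## Appendix A. Proofs of upper bounds

### A.1 Proof of Lemma 1

**Part 1.** The process $4^j\mathbb 1\{\text{not aborted}\}$ is a martingale. The expected cost is therefore at most $39\kappa D+2\kappa W$ times the initial value of $4^j$. The final estimate has variance proxy $2/(\kappa W4^j)$, which gives the tail bound.

**Part 2.** First run the probe without aborting. Call a step *faulty* if one of its three means errs by at least $2^{-j}$, and *sound* otherwise. Given the past, a step is faulty with probability at most $q=6e^{-\kappa/2}$. So the number $F$ of faulty steps satisfies $\mathbb P(F>D)\le2^{13D}q^D$.

In a sound move, the three signs of $f-u$ are read correctly, and $|f-u|>2^{-j}$ at the three points. A sound move therefore either pushes a bracketing interval or pops a non-bracketing one. Moreover, a sound step at index $j^*$ never stalls.

Consequently, a roulette probe passes beyond $j^*$ only if, counting from the time it reaches $j^*$, faulty steps at some point outnumber sound ones. By the gambler's ruin bound, this has probability at most $q/(1-q)$.

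Suppose now that $F\le D$ and that $j$ never exceeds $j^*$. A steady probe then makes at least $12D$ moves. A roulette probe resets its counter at most $D$ times, so its stalls exceed its moves by at most $D$. In both cases there are at least $6D$ moves.

Every non-bracketing entry was pushed by a faulty step. Hence there are at most $F$ sound pops, and at most $2F$ attempted pops in all. Counting the entry $I$ as height $0$, the final height is at least $6D-4F\ge2D$.

All entries of height at least $D$ are copies of one leaf $J$. There are at least $D+1$ of them, so one was pushed by a sound step. Since $j$ never decreases, $J$ brackets $u$ and $\Delta(J)>2^{1-j}$ for the final $j$. An accurate final check then returns $J$.

A steady probe thus fails with probability at most $2^{13D}q^D+2e^{-\kappa D/16}\le e^{-\kappa D/20}$. A roulette probe that never aborts succeeds, with at most $j^*$ resets, with probability at least $1/2$. The independent abort coins spare such a run with probability at least $4^{-j^*}$. ∎

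### A.2 The doubling schedule

**Lemma 2.** *Let $X\ge1$, $1\le M\le\eta^{-2}$, and let $C$ be a numerical constant. Suppose that stage $n$ uses at most $9\cdot2^n$ samples, and produces an output with probability at least $3/4$ whenever $2^n\ge C(X+W_nM)$. Then $\mathbb E[\mathcal T]\lesssim X+\Lambda M$.*

*Proof.* We have $W_n\lesssim\Lambda+n$ and $\log M\le2\Lambda$. So the condition holds for all $n\ge n_0$, for some $n_0$ with $2^{n_0}\lesssim X+\Lambda M$. Stage $n_0+v$ is reached with probability at most $4^{-v}$. Summing the costs gives $\mathbb E[\mathcal T]\lesssim2^{n_0}$. ∎

Stage $n$ of Algorithm 2 uses at most $2\cdot2^n$ samples. The two steps of Algorithm 3 use at most $8\cdot2^n$ and $2^n$. The budget of $\pi^\star$ is at most three times that of either algorithm.

### A.3 Proof of Theorem 1, part 1

In Algorithm 2, a leaf without a change point passes its test with probability at most $e^{-\kappa W_n/64}$, and a stage tests at most $2^D$ leaves. In Algorithm 3, a stage runs at most $2^n$ probes, and by (4) only an inaccurate probe can return such a leaf. The two error probabilities are at most

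$$\sum_n2^De^{-\kappa W_n/64}\le\delta/3\qquad\text{and}\qquad\sum_n2^{n+1}e^{-\kappa W_n/16}\le\delta/3.$$

Both algorithms output distinct leaves, and distinct leaves contain distinct change points. Finally, `LCP` stops with a correct answer with probability at least $1-\delta/3$. ∎

### A.4 Proof of Theorem 1, part 2

Index the jumps by decreasing size. Each has its own leaf. The *range* of jump $i$ is the open interval of levels that it crosses, and its *core* is the closed middle half of that range. The ranges are disjoint. A level in the core is at distance at least $a_i/4$ from every value of $f$, and only the leaf of jump $i$ brackets it.

Fix $k$ attaining $\mathcal C(a)$. Put $t=2^{21}t_k$, and let $h^*$ be the least $h\ge0$ with $8^h\ge t$. Since $t_k\le a_N^{-3}$,

$$2^{h^*}\le2^8/a_N.\tag{5}$$

By (A), we have $h^*+4\le D$, $12/a_m\le2^D$ and $\gamma\le1$.

We analyze one stage, at first ignoring the cap on samples and step (iv). We follow it up to a *horizon*. If $t\ge1$, the horizon is the end of round $h^*$. If $t<1$, it is reached once the points with $\tau\le t$ in round $0$ have been processed.

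**Step 1: failures are rare.** A *failure* is any of the following events before the horizon:

- a mean in step (i) errs by more than $\rho$;
- a probe is inaccurate;
- the sweep of round $h$ ends while a jump with $a_i\ge2^{-h}$ is missing from $\mathcal L$.

A round is *clean* if no failure precedes its step (ii). In a clean round, $U_h$ contains the range of every jump outside $\mathcal X$, and

$$|U_h|\le\sum_{i\notin\mathcal X}a_i+4N\gamma2^{-h}\le5m.\tag{6}$$

Given $U_h$, the round runs $(8^h+2^{h+1})|U_h|$ probes on average. The expected number of probes in clean rounds is thus at most $20m8^{h^*}\le2^D$.

If $a_i\ge2^{-h}$ and $i\notin\mathcal X$, the sweep has a level in the core of jump $i$. Lemma 1 applies to it, because $a_i/4\ge3\cdot2^{-h-4}$. Considering the first failure, we bound the probability of any failure by

$$(D+1)\big[4N(2ND)^{-\kappa/2}+me^{-\kappa D/20}\big]+2^{D+1}e^{-\kappa D/16}\le0.01.$$

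**Step 2: cost of the search.** We claim that in a clean round $h\le h^*$, every jump outside $\mathcal X$ has $a_i\le2^{10-h}$. This is clear if $h=0$ or $a_i<2^{1-h}$. Otherwise, jump $i$ was in $\mathcal L$ after the previous sweep. Since it is outside $\mathcal X$, at least $N$ leaves have estimates as large as its own. By (4), $a_N\ge a_i/3$, and (5) proves the claim.

By Lemma 1, a clean round has conditional expected cost $\lesssim D8^h|U_h|+\gamma ND4^h$. If $t\ge1$, summing with (6) and the claim bounds the expected cost of the clean rounds by a constant times

$$D\sum_{i=1}^ma_i\min(t,a_i^{-3})+\gamma ND4^{h^*}\ \lesssim\ X:=A_k+B_k+\gamma Na_N^{-2}\ell.$$

If $t<1$, the cost is $\lesssim\gamma D+tD\sum_ia_i\lesssim X$, because then $t_ka_i\le a_i^{-2}$ for all $i$. By Markov's inequality, the clean rounds cost $O(X)$ except with probability $0.01$.

**Step 3: the jumps found.** Let $Z_0=\{i\le k:ta_i^3\ge1\}$. This set is empty if $t<1$. If $t\ge1$ and no failure occurs, the last sweep ensures that its jumps are in $\mathcal L$.

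Condition on the past at the start of step (ii) of round $h^*$, and suppose that this round is clean. For $i\notin\mathcal X$, count the Poisson points with $\tau\le t$ whose level is in the core of jump $i$ and whose probe returns its leaf. These counts are independent Poisson variables. Lemma 1 with $j^*=\lceil\log_2(12/a_i)\rceil$ shows that their means are at least

$$t\cdot\frac{a_i}2\cdot\frac12\Big(\frac{a_i}{24}\Big)^2=\frac{ta_i^3}{2304}.$$

Jumps in $\mathcal X$ are already listed. By independent thinning, the list at the horizon therefore contains a random set $Z\subset\{1,\dots,k\}\setminus Z_0$ that includes each $i$ independently with probability exactly $ta_i^3/5000$.

If $|Z_0|<N$, the definition of $t_k$ gives $\mathbb E|Z|\ge400(N-|Z_0|)$. Chebyshev's inequality then gives $|Z|\ge N-|Z_0|$ except with probability $0.01$. Also,

$$\mathbb E\sum_{i\in Z_0\cup Z}a_i^{-2}\le2^{21}M,\qquad M:=A_k/\Lambda\in[1,\eta^{-2}].$$

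So this sum is $O(M)$ except with probability $0.01$.

**Step 4: conclusion.** With probability at least $0.96$, no failure occurs and the conclusions of Steps 2 and 3 hold. The horizon is then reached within $O(X)$ samples. By (4), testing the $N$ best listed leaves at that time costs $O(W_nM)$.

If $2^n\ge C(X+W_nM)$ for a large enough constant $C$, the actual stage therefore starts its verification by the horizon. The tested leaves satisfy (4), so they all pass except with probability $Ne^{-\kappa W_n/64}\le0.01$. Lemma 2 completes the proof. ∎

### A.5 Proof of Theorem 1, part 3

**Detection.** With probability at least $1-2^{n+3}e^{-\kappa n/2}\ge0.99$, every mean of every depth $d$ errs by at most $\beta_d$. Condition on such an outcome of step (i). Every flagged interval then satisfies

$$\tfrac45|\Delta(I)|\le w_I\le\tfrac43|\Delta(I)|.$$

After the possible change of sign, it also brackets every level that may be drawn for it.

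Suppose that $2^n\ge200\kappa n^2H_\Gamma$. This holds once $2^n\ge CH_\Gamma\log^2(2H_\Gamma)$ for a large enough $C$. For $i\in\Gamma$, take $d=\lceil\log_2(1/s_i)\rceil\le\min(n,D)$. The interval of depth $d$ containing $x_i^*$ contains no other change point. It is flagged, because $|\Delta_i|\ge10\beta_d$. Hence some kept interval contains only $x_i^*$ and has weight at least $\frac45|\Delta_i|$. Call it a *target interval*.

**One probe.** Let a kept interval $I$ contain $k_I\ge1$ change points, so that $\sum_Ik_I\le m$. The function $f$ takes at most $2k_I$ values on $I$. The levels within $g_I=w_I/(16k_I)\le1/12$ of these values have measure at most $w_I/4$. With probability at least $1/2$, the drawn level therefore satisfies $|f-u|\ge g_I$ on $I$.

Call $I$ *heavy* if $g_I\ge3\eta$. For a heavy interval, Lemma 1 applies with $j^*=\lceil\log_2(3/g_I)\rceil\le D$. A probe then solves $I$ with probability $\gtrsim(w_I/k_I)^2$. Target intervals are heavy. The intervals that are not heavy have total weight at most $48\eta m\le b_N/2$.

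**Number of probes.** Suppose that $v-1<N$ intervals are solved. At least $N-v+1$ target intervals remain, so heavy intervals carry at least half of the remaining weight. With sums over the unsolved heavy intervals, Hölder's inequality gives

$$\sum_Iw_I\le m^{2/3}\Big(\sum_I\frac{w_I^3}{k_I^2}\Big)^{1/3}.$$

The success probability of the next probe is thus at least a constant times

$$\frac{\sum_Iw_I^3/k_I^2}{\sum_Iw_I}\ \ge\ m^{-2/3}\Big(\sum_I\frac{w_I^3}{k_I^2}\Big)^{2/3}\ \gtrsim\ m^{-2/3}\Big(\sum_{i=v}^Nb_i^3\Big)^{2/3}.$$

Without the cap on samples, solving $N$ intervals takes $O(M)$ probes on average, where

$$M=m^{2/3}\sum_{v=1}^N\Big(\sum_{i=v}^Nb_i^3\Big)^{-2/3}\in[1,\eta^{-2}].$$

Given the past, each probe has expected cost $O(W_n)$. The expected total is therefore $O(W_nM)$. Markov's inequality and Lemma 2, with $X=H_\Gamma\log^2(2H_\Gamma)+1$, complete the proof. ∎

## Appendix B. Proofs of lower bounds

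### B.1 Change of measure

Let $\mathcal T(R)$ be the number of queries in a set $R$. Draw $(f,g,R,E)$ from a finite prior. Here $f=g$ outside $R$, $|f-g|\le b$ on $R$, and $E$ is an event determined by the transcript and output of a terminated run.

Let $p$ and $q$ be the prior averages of $\mathbb P_f(E)$ and $\mathbb P_g(E)$. The chain rule, data processing and joint convexity of relative entropy (see Garivier et al., 2019) give

$$\frac{b^2}2\,\mathbb E[\mathcal T(R)]\ge\operatorname{kl}(p,q)\ge p\log\frac p{eq}.\tag{7}$$

The expectation is under $f$ and is averaged over the prior. The last step uses $(1-p)\log(1-p)\ge-p$.

### B.2 Proof of Proposition 1

**Proof roadmap.** We build a finite prior on $\mathcal M(a)$ and bound the averaged budget, which we may assume finite. We first bound the cost of reporting any given jump. We then show that reporting a protected jump requires opening many clusters, and that each opening is expensive.

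**Clusters.** Each jump $i\le k$ forms a cluster by itself. For $j<i\le k$, put $d_i=1+\lfloor Sa_i^2/(2V)\rfloor$ and build $d_i-1$ decoys.

To build one, collect unused jumps of index above $k$ until their sum first reaches $a_i$. The sum is then below $2a_i$. Shrink these jumps by a common factor in $(1/2,1]$ so that it equals $a_i$. The supply suffices, because $\sum_i2a_i(d_i-1)\le S$.

Jump $i$ and its decoys form *group $i$*. Any unused jumps form one last cluster. The number $Q$ of clusters satisfies the bound in the proposition.

**Positions.** Let $K=\lceil\eta^{-1/3}\rceil$. Make the following subdivisions into equal half-open intervals:

- $[0,1)$ into $Q$ *slots*;
- the middle third of each slot into $K$ *windows*;
- each window into $m$ *cells*;
- each cell into $K+1$ *sites*, numbered $0,\dots,K$.

By (A), a site has length at least $\eta^{2/3}/(24m^2)>2\eta$.

Reserve $d_i$ slots for group $i$, and assign its clusters to them by a uniform permutation. Give each remaining cluster a fixed slot. In every slot, select a uniform window. Put the $v$-th jump of the cluster in the $v$-th cell of that window, at the center of a site drawn uniformly from $1,\dots,K$. All these choices are independent, and $\mu_0=0$.

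The resulting function belongs to $\mathcal M(a)$. Jumps $1,\dots,k$ have spacings at least $2/(3Q)$.

**Cost of reporting a jump.** Let $p_i$ be the probability that some output lies in the site of jump $i$. Put $\bar p_i=p_i\mathbb 1\{p_i\ge1/(4m)\}$. A correct answer reports at least $N-v$ jumps of index above $v$. Hence

$$\sum_{i>v}\bar p_i\ge\tfrac34(N-v)-\tfrac14\ge\tfrac12(N-v),\qquad0\le v<N.\tag{8}$$

Let $g$ be obtained from $f$ by moving jump $i$ to the center of site $0$ of its cell. Under $g$, an output in sites $1,\dots,K$ of that cell is an error. The original site number is independent of $g$, so this site receives an output with probability at most $\delta N/K$.

Apply (7) with $R$ the cell and $b=a_i$. If $\bar p_i>0$, the inequality $4em^2\le\eta^{-1/6}$ gives

$$\frac{a_i^2}2\,\mathbb E[\mathcal T(R)]\ge p_i\log\frac K{4em^2\delta}\ge\frac{p_i\Lambda}6.$$

The cells of different jumps are disjoint. Summing over $i$, and then summing by parts with (8), we obtain

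$$\mathbb E[\mathcal T]\ge\frac\Lambda3\sum_{i=1}^m\frac{\bar p_i}{a_i^2}\ge\frac\Lambda6H_{\rm localize}^{(N)}.\tag{9}$$

**Many slots must be opened.** Treat the outputs as $N$ further points, revealed one by one after the last query. A slot is *opened* when a query or an output first falls in its selected window. Fix $j<i\le k$, and let $O_i$ be the number of opened slots of group $i$.

Condition on all randomness except the permutation of this group. Its clusters have equal height, so $f$ does not depend on the permutation outside their selected windows. Inside one of these windows, $f$ depends only on the cluster assigned to it. At any time, the unrevealed clusters are therefore uniformly assigned to the unopened slots.

If jump $i$ has not yet been revealed, the $v$-th opening reveals it with probability $1/(d_i-v+1)$. This is at most $2/d_i$ for $v\le\lceil d_i/2\rceil$. Reporting jump $i$ opens its slot, so

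$$p_i\le\frac2{d_i}\mathbb E[O_i]+\mathbb P(O_i>d_i/2)\le\frac4{d_i}\mathbb E[O_i].\tag{10}$$

**Cost of opening a slot.** Let $R$ be a slot of group $i$ that is opened with probability $o_R\ge1/(32m)$. We claim that

$$\mathbb E[\mathcal T(R)]\ge\frac{o_R\,\ell}{48a_i^2}.\tag{11}$$

By (A), $\eta^{-1/8}\ge a_m^{-2}\eta^{-1/24}\ge\ell/(24a_i^2)$. So (11) holds if $\mathbb P(\mathcal T(R)>\eta^{-1/8})\ge o_R/2$.

Otherwise, let $E$ be the event that the run terminates, opens $R$, and has $\mathcal T(R)\le\eta^{-1/8}$. It has probability $p\ge o_R/2$. Let $g$ be obtained from $f$ by translating the cluster in $R$ to the first window, while $E$ still refers to the originally selected window. Under $g$, the run is independent of that selection. Therefore

$$q\le\frac{\eta^{-1/8}+N}K\le2\eta^{5/24},\qquad\frac p{eq}\ge\frac{\eta^{-5/24}}{128em}\ge\eta^{-1/24}.$$

Now (7) with $b=a_i$ proves (11).

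**Conclusion.** Suppose that $\bar p_i>0$. By (10), the opening probabilities of the slots of group $i$ add up to at least $d_ip_i/4$. Those below $1/(32m)$ contribute at most $d_ip_i/8$. Summing (11) over the other slots and over the groups, and using $d_i\ge Sa_i^2/(2V)$, gives

$$\mathbb E[\mathcal T]\ge\frac{\ell S}{768V}\sum_{j<i\le k}\bar p_i.\tag{12}$$

By (8), one of $\sum_{j<i\le k}\bar p_i$ and $\sum_{i>k}\bar p_i$ is at least $(N-j)/4$. Use (12) in the first case and the first inequality of (9) in the second. This yields

$$\mathbb E[\mathcal T]\gtrsim(N-j)\min\big(\ell S/V,\ \Lambda a_{k+1}^{-2}\big).$$

Combine this with (9), and choose $f$ in the support of the prior whose expected budget is at least the average. ∎

### B.3 Proofs of Theorem 2 and the corollaries

**Proof of Theorem 2.** Let $j_k$ be the number of indices with $t_ka_i^3>1$. Since $t_k\le a_N^{-3}$, we have $j_k<N$. The definition of $t_k$ gives

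$$t_k\sum_{j_k<i\le k}a_i^3=N-j_k.$$

Put $G_k=(N-j_k)\Lambda a_{k+1}^{-2}$. The identity above implies $A_k\le\Lambda H_{\rm localize}^{(N)}+G_k$. It also shows that Proposition 1, applied with $(j_k,k)$, gives a lower bound of order

$$L_k=\Lambda H_{\rm localize}^{(N)}+\min(B_k,G_k).$$

Let $k\ge N$ be the first index with $B_k\le G_k$. It exists because $B_m=0$. If $k=N$, then $A_N+B_N=L_N$. If $k>N$, then $t_k\le t_{k-1}$ and $G_{k-1}<B_{k-1}$ give

$$A_k\le A_{k-1}+\Lambda a_k^{-2}\le\Lambda H_{\rm localize}^{(N)}+2G_{k-1}\le2L_{k-1},$$

while $B_k\le L_k$. In both cases $\mathcal C(a)\le3\max_kL_k$. ∎

**Proof of Corollary 1.** The lower bound is Theorem 2. If $a_i/2\le a_i'\le a_i$ for all $i$, then $t_k(a')\le8t_k(a)$, and so $\mathcal C(a')\le8\mathcal C(a)$. Part 2 of Theorem 1 gives the upper bound.

In each of the three listed cases, $\gamma Na_N^{-2}\lesssim H_{\rm localize}^{(N)}$. In the first two this follows from $\gamma\le1$, and in the third from $\gamma\lesssim1/N$. The remaining claims follow from (3). ∎

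**Proof of Corollary 2.** Take $a_i=1$ for $i<N$, $a_N=N^{-1/2}$, and $a_i=a_N(m-N)^{-1/3}$ for $i>N$. Then $a_m\ge1/m$, so (A) holds, and $H_{\rm localize}^{(N)}=2N-1$. With $(j,k)=(N-1,N)$,

$$S/V=a_{N+1}^{-2}=N(m-N)^{2/3}.$$

Proposition 1 gives the stated budget. The $N$ largest jumps satisfy $\mathcal E_i^{-2}\le\frac32QN\le2mN$. For $N=1$, we have $Q\le2+\frac12(m-1)^{2/3}$, which gives the last claim. ∎
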